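# Information Gain of Neural Kernels at Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal information gain (MIG) of a neural kernel governs uniform generalization bounds. Its growth is known for infinitely wide networks at Gaussian initialization. We ask how much larger it can become at other weights of comparable size, such as those produced by training. For networks of fixed depth with activation $\max(0,u)^s$, we prove that the known exponents hold at every width, on every dataset, and for all weights with bounded normalized spectral norms (and bounded signals when $s\ge2$). There is one exception. The tangent kernel of a ReLU network with two or more hidden layers has linear MIG after an arbitrarily small relative perturbation of its initialization. For the last-layer ReLU kernel, we also determine the exact worst-case order, for uniformly random data in every dimension and for arbitrary data in dimension at most three. Each additional hidden layer has the effect of multiplying the sample size $n$ by $\log^2 n$. As a consequence of the upper bounds, we obtain width-independent uniform error bounds for regression on pretrained networks.

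## 1 Introduction

A neural network supplies two kernels. The random feature (RF) kernel describes training of the last layer, and the neural tangent (NT) kernel describes linearized training of all layers (Jacot et al., 2018). Vakili et al. (2021a) proposed the MIG of these kernels as a measure of complexity. For the activations $a_s(u)=\max(0,u)^s$ on the sphere $\mathbb S^{d-1}$, they proved

$$\gamma(n)=\tilde O\big(n^{D/(D+2\nu)}\big),\qquad D=d-1,\qquad \nu=\begin{cases}s+\frac12&\text{(RF)},\\ s-\frac12&\text{(NT)},\end{cases}\tag{1}$$

at every fixed depth, and derived uniform error bounds from it.

Their proof uses infinite width and Gaussian weights to make the kernel rotationally invariant. Both kernels, however, are defined at any weights. Fitting a new last layer to a pretrained network uses the RF kernel at the pretrained weights, and linearized fine-tuning uses the NT kernel there. This raises the question studied here: *is the exponent in (1) a property of the initialization, or of the architecture?*

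Smoothness alone does not answer it. A finite ReLU network has Lipschitz features, which gives $\nu=1$ in place of $3/2$. At initialization, the extra half derivative comes from averaging over randomly placed kinks. At other weights, the kinks may be curved, and the data may concentrate along them.

### 1.1 Contributions

Table 1 summarizes the answer for $L$ hidden layers. The exponents belong to the architecture, except for the NT kernel of a multilayer ReLU network.

**Table 1.** Worst-case MIG over all widths and admissible weights (Assumption 1).

| Kernel | $L=1$ | $L\ge2$ |
|---|---|---|
| RF, $s\ge1$ | $O(n^{\frac{d-1}{d+2s}})$ | $O(n^{\frac{d-1}{d+2s}+o(1)})$ |
| NT, $s\ge2$ | $O(n^{\frac{d-1}{d+2s-2}})$ | $O(n^{\frac{d-1}{d+2s-2}+o(1)})$ |
| NT, $s=1$ | $O(n^{\frac{d-1}{d}})$ | $\Theta(n)$ |

The main result is the multilayer upper bound (Theorem 1). Its proof replaces spherical harmonics by piecewise polynomials on a tree that depends only on the data. Approximability on this tree is preserved by every operation of the network.

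Theorem 2 establishes the exception. Theorem 3 shows that the $o(1)$ in the exponent cannot be dropped: for the ReLU RF kernel, the worst case over weights is $(n\log^{2L-2}n)^{(d-1)/(d+2)}$, for uniformly random data in all dimensions and for the worst data when $d\le3$. Theorem 4 gives the resulting uniform error bounds.

## 2 Neural Kernels away from Initialization

### 2.1 Kernels of a Finite Network

Let $d\ge2$ and $x\in\mathbb S^{d-1}$. A network of width $m$ with $L$ hidden layers computes

$$z_1=W_1x+b_1,\qquad h_l=a_s(z_l),\qquad z_{l+1}=\frac{W_{l+1}h_l}{\sqrt m}+b_{l+1},$$

and outputs $v^\top h_L/\sqrt m$. The backpropagated signals are

$$g_L=v,\qquad \delta_l=s\,a_{s-1}(z_l)\odot g_l,\qquad g_{l-1}=W_l^\top\delta_l/\sqrt m,$$

where $a_0(u)=\mathbf 1[u>0]$. The RF kernel has feature map $h_L/\sqrt m$. The feature map of the NT kernel is the gradient of the output in all parameters. Its blocks are

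$$\frac{h_L}{\sqrt m},\qquad \frac{\delta_l}{\sqrt m}\ \ (l\ge1),\qquad \frac{\delta_1\otimes x}{\sqrt m},\qquad \frac{\delta_l\otimes h_{l-1}}{m}\ \ (l\ge2).\tag{2}$$

We keep the name RF although the weights need not be random.

### 2.2 Admissible Weights

**Assumption 1.** For some $R\ge1$, the spectral norms $\|W_l\|$ and the Euclidean norms $\|b_l\|,\|v\|$ are at most $R\sqrt m$. If $s\ge2$, every coordinate of every $z_l(x)$ is also bounded by $R$ in absolute value, for all $x$. For the NT kernel with $s\ge2$, the same holds for every $g_l(x)$.

We call such weights *$R$-admissible*.

**Remark 1.** For ReLU, Assumption 1 holds with high probability, with $R=4$, at a wide Gaussian initialization and after any perturbation of spectral norm $\sqrt m$ in each layer. For $s\ge2$, spectral norms alone do not even bound $k(x,x)$, since one neuron can contribute $m^{s-1}$. Gaussian coordinates are not bounded uniformly in $m$, so Theorem 1 tracks the dependence on $R$.

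## 3 Maximal Information Gain at Arbitrary Weights

### 3.1 Information Gain and Eigenvalues

Fix $\lambda>0$. For points $x_1,\dots,x_n$ with kernel matrix $\mathbf K_n$, let

$$\mathcal I=\tfrac12\log\det(\mathbf I+\lambda^{-2}\mathbf K_n),\qquad \gamma_k(n)=\sup_{x_1,\dots,x_n}\mathcal I .$$

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $\mathbf K_n$. The tail $\sum_{i>N}\mu_i$ equals the squared Frobenius distance from the feature matrix to the matrices of rank at most $N$. All our upper bounds pass through the following standard estimate.

**Lemma 1.** *Suppose that, for fixed or random points, $\mathbb E\sum_{i>N}\mu_i\le An(N+1)^{-2\nu/D}$ for all $0\le N<n$. Then $\mathbb E\mu_i\le CAn\,i^{-1-2\nu/D}$ and $\mathbb E\mathcal I\le C(An)^{D/(D+2\nu)}$, where $C=C(D,\nu,\lambda)$.*

*Proof.* The first claim follows from $\mu_i\le\frac2i\sum_{t>\lfloor i/2\rfloor}\mu_t$. By Jensen's inequality, $2\mathbb E\mathcal I\le\int_0^\infty\log(1+CAn\,t^{-1-2\nu/D})\,dt$. Rescaling $t$ gives the second. □

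### 3.2 Bounds for Two-Layer and Multilayer Networks

With one hidden layer, no choice of weights increases the order of growth.

**Proposition 1.** *Let $L=1$ and $s\ge1$. At any width and any $R$-admissible weights, both kernels satisfy $\gamma_k(n)\le Cn^{D/(D+2\nu)}$, where $C=C(d,s,R,\lambda)$.*

The proof is in Appendix C. For $n\ge2$, write $A\lessapprox B$ if

$$A\le R^C\exp(C\sqrt{\log n})\,B$$

for a constant $C$ depending only on $d,s,L,\lambda$.

**Theorem 1.** *Let $k$ be the RF kernel with $s\ge1$, or the NT kernel with $s\ge2$. At any width, any $R$-admissible weights and any $n$ points,*

$$\mu_i\lessapprox n\,i^{-1-2\nu/D}\quad(1\le i\le n),\qquad\text{and}\qquad \gamma_k(n)\lessapprox n^{D/(D+2\nu)}.$$

*Proof Sketch.* We repeatedly split the data into $O(r^D)$ cells. Each polynomial of bounded degree changes sign on at most a $1/r$ fraction of the new cells, and its oscillation shrinks by a factor $r$. The squared error caused by a kink of $a_s$ therefore shrinks by $r^{-1}\cdot r^{-2s}$ per level. We measure this error by a functional that is stable under perturbation, so the estimate also applies when the input of $a_s$ is only approximately piecewise polynomial. Weight matrices commute with the approximation and cost only their spectral norm. Appendices B and D give the proof. □

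### 3.3 The ReLU Tangent Kernel

The remaining case behaves differently, because a ReLU gate depends on the sign of its input and ignores its size.

**Theorem 2.** *Let $s=1$, $L\ge2$ and $0<\epsilon\le1$. Fix $n$ points, no two equal or antipodal. Draw $W_1,\dots,W_L,v$ with independent standard Gaussian entries, and set the biases to zero. With probability tending to one as $m\to\infty$, there is a matrix $U$ with $\|U\|\le\epsilon\sqrt m$ such that replacing $W_L$ by $W_L+U$ gives $4$-admissible weights whose NT kernel satisfies*

$$\mathcal I\ge\frac n2\log\Big(1+\frac{\epsilon^2}{20\lambda^2}\Big).$$

The proof is in Appendix E. Linear growth is the largest possible, since $k(x,x)$ is bounded under Assumption 1. The RF kernel of the same perturbed network still obeys Theorem 1.

## 4 The Exact Cost of a ReLU Layer

At initialization, depth does not change the eigenvalue decay of the ReLU RF kernel (Bietti and Bach, 2021). In the worst case over weights it does, by an exact power of the logarithm.

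**Theorem 3.** *Consider the RF kernel with $s=1$. Let the suprema range over all widths and all $R$-admissible weights. For independent uniform points on $\mathbb S^{d-1}$, with any $d\ge2$,*

$$\sup\mathbb E\,\mathcal I\asymp\big(n\log^{2L-2}n\big)^{\frac{d-1}{d+2}} .$$

*If $d\in\{2,3\}$, then $\sup\gamma_k(n)$ has the same order. The implied constants depend only on $d,L,R,\lambda$.*

*Proof Sketch.* Along a great circle, the slopes at successive zeros of a neuron alternate in sign. This bounds the roughness after a ReLU at one scale by the sum of the roughnesses before it over all coarser scales. For the lower bound, the weight matrices act like Hilbert transforms in the bias variable. They turn the singularity $|t|\log^j(1/|t|)$ into $t\log^{j+1}(1/|t|)$, and the activation then takes the absolute value. Appendix F gives the proof. □

## 5 Uniform Bounds on the Generalization Error

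Fix the weights, for example by training on other data. Suppose that $y_t=f(x_t)+\varepsilon_t$, where $f$ has RKHS norm at most $B$ and the noise is independent and $\tau$-sub-Gaussian. Let $\hat f_n$ be the kernel ridge estimate with regularizer $\lambda^2$, and let $\sigma_n^2$ be the corresponding posterior variance. As in Vakili et al. (2021a), choose $x_t\in\arg\max_x\sigma_{t-1}(x)$.

**Theorem 4.** *For each kernel in Theorem 1, with probability at least $1-\delta$,*

$$\sup_x|f(x)-\hat f_n(x)|\lessapprox\big(B+\tau\sqrt{\log(2/\delta)}\big)\,n^{-\nu/(D+2\nu)}.$$

*Proof.* We have $\kappa:=\sup_xk(x,x)\lessapprox1$. The greedy rule and the variance-sum inequality of Srinivas et al. (2010) give

$$\sup_x\sigma_n^2(x)\le\frac1n\sum_{t\le n}\sigma_{t-1}^2(x_t)\le\frac{2(\lambda^2+\kappa)\gamma_k(n)}{n}.$$

The design does not depend on the labels. Hence, for fixed $x$, the error is at most $(B+\frac\tau\lambda\sqrt{2\log(2/\delta)})\sigma_n(x)$ with probability $1-\delta$ (Vakili et al., 2021b, Theorem 1). Apply this on a $1/n$-net, with a union bound and Theorem 1.

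Under Assumption 1 the feature map has Lipschitz constant $\lessapprox1$. Also, $\hat f_n$ has RKHS norm at most $\|y\|/(2\lambda)$, which is $\lessapprox\sqrt n\,(B+\tau\sqrt{\log(2/\delta)})$ with probability $1-\delta/2$. Passing from the net to the sphere therefore adds a term with $n^{-1/2}$ in place of $n^{-\nu/(D+2\nu)}$, which is smaller. □

## 6 Discussion

Kassraie and Krause (2022) bound the MIG of the ReLU NT kernel and use it for sufficiently wide networks near initialization. Janz et al. (2026) give sharp MIG rates for fixed kernels, including Matérn kernels, and their general bound removes the logarithm from (1). Their Hölder criterion for feature maps gives at best $\nu=s$ for a finite RF kernel with kinks, and $\nu=s-1$ for the NT kernel. Theorem 1 gains half a derivative in both cases, uniformly over weights and widths. Takhanov (2026) relates Kolmogorov widths to worst-case eigenvalues and studies neural kernels numerically. We know of no earlier bound with the exponents (1) for multilayer networks at arbitrary weights.

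Several ingredients come from other areas. Partitions with low crossing number were used to approximate shallow networks by Matoušek (1996) and Siegel (2025), and Proposition 1 is in that spirit. Trees of polynomial partitions come from range searching (Agarwal et al., 2013). For Lebesgue measure, Bourdaud and Meyer (1991) and Oswald (1992) proved that $f\mapsto|f|$ is bounded on Besov spaces of smoothness below $1+1/p$. Our Lemma 4 is an analogue for arbitrary point sets in any dimension. The use of 2-variation in Appendix F follows Bourdaud et al. (2006), and the passage to arbitrary data for $d\le3$ is an estimate of the type of Birman and Solomyak (1967). Nakhleh and Nowak (2026) show that deep networks have limited oscillation under a different, variation-type norm.

Theorem 1 also constrains representations. The covariance spectrum of a smooth code of $D$-dimensional stimuli can decay almost as slowly as $i^{-1-2/D}$, a threshold discussed by Stringer et al. (2019). A ReLU network of fixed depth and bounded spectral norms cannot approach this threshold at any width, because its exponent is at least $1+3/D$.

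Our results concern the worst admissible weights and do not identify the weights that gradient descent finds. The constants depend on dimension and depth. For $d\ge4$ and arbitrary data, a gap remains between the logarithmic lower bound of Theorem 3 and the factor $\exp(C\sqrt{\log n})$ of Theorem 1.

## A General Notation

Let $\Pi_e$ denote the polynomials on $\mathbb R^d$ of degree at most $e$. For a finite set $Q$, write $I_Q(p)=[\min_Qp,\max_Qp]$, and let $\operatorname{osc}_Qp$ be the length of this interval. A function *changes sign* on $Q$ if it takes both a positive and a negative value there. Norms and approximation errors of vector-valued functions are always root mean squares over the coordinates.

Stereographic projection identifies the sphere, less one point, with $\mathbb R^D$. A finite set is *generic* if all stereographic coordinates of its points are algebraically independent over $\mathbb Q$. Every list of points is a limit of generic lists of distinct points. For continuous kernels, it therefore suffices to prove eigenvalue bounds on generic sets.

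## B Partitioning the Data

We use two published facts about polynomials on $\mathbb R^D$.

**(P1)** For finite $Q$ and $r\ge1$, there is a nonzero polynomial $G_0$ of degree $O_D(r)$ such that each component of $\{G_0\ne0\}$ contains at most $|Q|/r^D$ points of $Q$ (Guth and Katz, 2015).

**(P2)** If $G\ne0$ has degree at most $E\ge1$, then $\{G\ne0\}$ has $O_D(E^D)$ components (Warren, 1968). The zero set of a nonzero polynomial of degree at most $e$ meets $O_{D,e}(E^{D-1})$ of them (Barone and Basu, 2012).

**Lemma 2.** *For each $K\ge1$ there is an integer $A=A(d,K)$ with the following property. For every integer $r\ge1$, every nonempty generic set $Q$ is covered by a list of exactly $M=Ar^D$ nonempty subsets $Q'\subseteq Q$ such that:*

*(a) $|Q'|\le\max(1,|Q|/r^D)$;*

*(b) $\operatorname{osc}_{Q'}p\le r^{-1}\operatorname{osc}_Qp$ for every $p\in\Pi_K$;*

*(c) each $p\in\Pi_K$ changes sign on at most $M/r$ members of the list.*

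*Proof.* In stereographic coordinates, $p^*(y)=(1+|y|^2)^Kp(x(y))$ is a polynomial of degree at most $2K$ with the same sign as $p$.

Let $T$ be the dimension of $\Pi_K$ restricted to $Q$. Choose $\xi_1,\dots,\xi_T\in Q$ to maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, the Lagrange polynomials $\ell_t$ of these points satisfy $|\ell_t|\le1$ on $Q$. Moreover, $p=\sum_tp(\xi_t)\ell_t$ on $Q$ for every $p\in\Pi_K$.

Multiply the polynomial $G_0$ of (P1) by all $(\ell_t-i/(Tr))^*$ with $t\le T$ and integer $|i|\le Tr$, omitting factors that vanish identically. The product $G$ has degree $E=O(r)$. Take as subsets the nonempty intersections of $Q$ with the components of $\{G\ne0\}$, and the individual points of $Q$ on $\{G=0\}$.

There are fewer than $\binom{E+D}{D}$ points of the second kind. Indeed, the determinant of the monomials of degree at most $E$, evaluated at that many points, is a nonzero integer polynomial in their coordinates. It cannot vanish on a generic set. By (P2), there are thus $O(r^D)$ subsets. Pad the list with singletons.

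Property (a) follows from (P1). On each component, $\ell_t$ is constant or avoids all values $i/(Tr)$, so $\operatorname{osc}_{Q'}\ell_t\le1/(Tr)$. Expanding $p-\min_Qp$ in the $\ell_t$ gives (b). If $p$ changes sign on $Q'$, then $p^*$ vanishes somewhere in the corresponding component. So (P2) gives (c) for large enough $A$. □

## C Proof of Proposition 1

Lowering all biases by a sufficiently small positive amount changes $\mathbf K_n$ arbitrarily little, because $a_0$ is left-continuous. We may therefore assume that no preactivation vanishes at a data point. The features are then continuous near the data, so we may also assume that the data are generic.

Apply Lemma 2 with $K=s$, and remove overlaps. Consider a neuron $z$ with weight vector $w$, and let $q\in\{s-1,s\}$. On each cell where $z$ does not change sign, $a_q(z)$ is a polynomial of degree at most $q$.

The other cells are not singletons, so together they contain at most $(M/r)(n/r^D)=An/r$ points. On them, (b) gives $|z|\le2\|w\|/r$. Replacing $a_q(z)$ by zero there incurs total squared error at most $Cn\|w\|^{2q}r^{-2q-1}$.

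Assumption 1 bounds the averages of $\|w_i\|^{2s}$ and $v_i^2\|w_i\|^{2s-2}$ over the neurons. By (2), the feature matrix is therefore within squared Frobenius distance $Cnr^{-2\nu}$ of a matrix whose columns are piecewise in $\Pi_s$. That matrix has rank $O(r^D)$. This holds for every $r$, and $\operatorname{tr}\mathbf K_n\le Cn$, so Lemma 1 applies. □

## D Proof of Theorem 1

### D.1 The Tree

Let the dataset $X$ be generic. We will perform a bounded number of operations on polynomials. Fix $K=K(s,L)$ larger than every degree that occurs, and set

$$r=\lceil4\exp\sqrt{\log n}\,\rceil,\qquad M=Ar^D,\qquad J=\Big\lceil\frac{\log n}{D\log r}\Big\rceil .$$

Since $J\le1+\sqrt{\log n}$, we have $r,M,C^J\lessapprox1$ for every constant $C$. Also $n\le M^J\lessapprox n$.

Apply Lemma 2 recursively for $J$ levels, starting from $X$. This gives an $M$-ary tree with a set $Q_u\subseteq X$ at each node $u$. By (a), each leaf $\omega$ carries a single point $x(\omega)$. Every data point occurs at some leaf. Give the leaves the uniform probability measure, and view functions on $X$ as functions on the leaves.

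Let $V_j^e$ consist of the functions that, below each node $u$ of level $j$, have the form $p_u(x(\omega))$ with $p_u\in\Pi_e$. These spaces increase with $j$, and $\dim V_j^e\le CM^j$. Let $P_j$ be the orthogonal projection onto $V_j^e$, and put $E_j^e(f)=\|f-P_jf\|$.

For every node $u$ and every $p\in\Pi_K$,

$$\max_{Q_u}|p|^2\le4M\,\mathbb E\big[p(x(\omega))^2\mid\omega\text{ below }u\big].\tag{3}$$

This is trivial at a leaf. Otherwise, take a child containing a maximizer of $|p|$. By (b) and $r\ge4$, the value of $|p|$ throughout that child is at least half the maximum. The child has conditional probability $1/M$.

### D.2 A Stable Measure of Sign Changes

Define

$$\chi_Q(p)=\max\big\{0,\ \operatorname{osc}_Qp-\operatorname{dist}(0,I_Q(p))\big\}.$$

Directly from the definition,

$$|\chi_Q(p)-\chi_Q(\tilde p)|\le3\max_Q|p-\tilde p|.\tag{4}$$

If $p$ changes sign on $Q$, then $\max_Q|p|\le\chi_Q(p)$.

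**Lemma 3.** *Let $Q'$ range over the children of $Q$. For $p\in\Pi_K$ and an integer $q\ge1$,*

$$\frac1M\sum_{Q'}\chi_{Q'}(p)^{2q}\le C_q\,r^{-2q-1}\chi_Q(p)^{2q}.$$

*Proof.* Put $o=\operatorname{osc}_Qp$. We may assume that some child has $\chi_{Q'}(p)>0$. For every such child,

$$\operatorname{dist}(0,I_{Q'}(p))<\operatorname{osc}_{Q'}p\le o/r.$$

It follows that $\chi_Q(p)\ge o/2$, and that $y:=\max_{Q'}|p|\le2o/r$. It also follows that $I_{Q'}(p)$ contains $[y/2,y]$ or $[-y,-y/2]$. Since $\chi_{Q'}(p)\le2y$,

$$\chi_{Q'}(p)^{2q}\le C_q\int_{-2o/r}^{2o/r}|t|^{2q-1}\,\mathbf 1[\,p-t\text{ changes sign on }Q'\,]\,dt .$$

By (c), the indicator has average at most $1/r$ over the children, for each $t$. The average of the left side is therefore at most $C_qr^{-1}(o/r)^{2q}$, after enlarging $C_q$. □

### D.3 Passing through an Activation

**Lemma 4.** *Let $f:X\to\mathbb R$, $q\ge1$ and $qe\le K$. If $q\ge2$, assume $|f|\le R$. Then, for $0\le j\le J$,*

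$$E_j^{qe}(a_q(f))^2\lessapprox r^{-(2q+1)j}\|f\|^2+\sum_{i=0}^jr^{-(2q+1)(j-i)}E_i^e(f)^2 .$$

*Proof.* For a node $u$ of level $j$, let $p_u$ represent $P_jf$ below $u$. If $q\ge2$, then (3) gives $\max_{Q_u}|p_u|\le2\sqrt MR\lessapprox1$, because projection decreases conditional second moments.

Let $U_j$ be the average of $\chi_{Q_u}(p_u)^{2q}$ over the nodes of level $j$. By (3), $U_0\lessapprox\|f\|^2$. For a child $u'$ of $u$, (4) gives

$$\chi_{Q_{u'}}(p_{u'})^{2q}\le C_q\,\chi_{Q_{u'}}(p_u)^{2q}+C_q\max_{Q_{u'}}|p_{u'}-p_u|^{2q}.$$

Average over the nodes $u'$ of level $j$. Lemma 3 controls the first term. In the second, bound $2q-2$ of the factors by $\lessapprox1$ and apply (3) to the other two. Since $\|P_jf-P_{j-1}f\|\le E^e_{j-1}(f)$, we obtain

$$U_j\le C_0\,r^{-2q-1}U_{j-1}+C_1E_{j-1}^e(f)^2,$$

where $C_0$ depends only on $q$ and $C_1\lessapprox1$. Iterate, using $C_0^J\lessapprox1$ and $r\lessapprox1$. This shows that $U_j$ obeys the bound claimed in the lemma.

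Now approximate $a_q(f)$ below $u$ by $p_u^q$ if $p_u\ge0$ on $Q_u$, and by zero otherwise. This approximant lies in $V_j^{qe}$. It equals $a_q(p_u)$ unless $p_u$ changes sign on $Q_u$, in which case it differs from $a_q(p_u)$ by at most $\chi_{Q_u}(p_u)^q$. Also $|a_q(f)-a_q(p_u)|\lessapprox|f-p_u|$ on $Q_u$. Hence

$$E_j^{qe}(a_q(f))^2\lessapprox U_j+E_j^e(f)^2,$$

which completes the proof. □

### D.4 Passing through the Network

Call a vector-valued map $F$ *$\alpha$-regular* if $\|F\|\lessapprox1$ and, for some $e$ bounded in terms of $s$ and $L$, $E_j^e(F)\lessapprox r^{-\alpha j}$ for all $j\le J$. Three rules apply.

1. *Affine maps.* If $F$ is $\alpha$-regular, so are $W_lF/\sqrt m+b_l$ and $W_l^\top F/\sqrt m$, for $l\ge2$. Indeed, $P_j$ acts on each coordinate separately, so it commutes with matrices. It also fixes constants.

2. *Activations.* If $F$ is $\alpha$-regular, then $a_q(F)$ is $\min(\alpha,q+\frac12)$-regular, provided that $q=1$ or the coordinates of $F$ are bounded by $R$. To see this, average Lemma 4 over the coordinates and use $J\lessapprox1$.

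3. *Products.* If $F$ and $G$ are $\alpha$-regular with all coordinates $\lessapprox1$, then $F\odot G$ and $F\otimes G$ are $\alpha$-regular. For coordinates $f$ and $g$, write
$$fg-(P_jf)(P_jg)=(f-P_jf)\,g+(P_jf)(g-P_jg).$$
Here $|P_jf|\lessapprox1$ by (3), and the product of the projections is piecewise polynomial of bounded degree.

The maps $x$ and $z_1$ are affine, hence regular of every order. By rules 1 and 2, every $z_l$ and $h_l$ is $(s+\frac12)$-regular.

If $s\ge2$, rule 2 shows that $a_{s-1}(z_l)$ is $(s-\frac12)$-regular. Starting from the constant $g_L$, rules 3 and 1 show that every $\delta_l$ and $g_l$ is $(s-\frac12)$-regular. Assumption 1 supplies the required coordinate bounds. By rule 3, the tensor products in (2) are $(s-\frac12)$-regular too. Thus every block of the feature map is $\nu$-regular.

Choose one leaf for each data point, and evaluate the projected features at these leaves. The resulting matrix has rank at most $CM^j$. Each leaf has mass $M^{-J}$, so its squared Frobenius distance from the feature matrix is

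$$\lessapprox M^Jr^{-2\nu j}\lessapprox nr^{-2\nu j}.$$

Given $N<n$, take the largest $j$ with $CM^j\le N$. Then $j<J$ and $N+1\lessapprox r^{Dj}$, so

$$\sum_{i>N}\mu_i\lessapprox n(N+1)^{-2\nu/D}.$$

If there is no such $j$, this follows from $\operatorname{tr}\mathbf K_n\lessapprox n$. Lemma 1 completes the proof. □

## E Proof of Theorem 2

Let $H$ be the $m\times n$ matrix with columns $h_{L-1}(x_t)$. By the law of large numbers, $H^\top H/m$ converges in probability to the infinite-width RF kernel matrix of that layer. This limit is positive definite. At the first layer, the functions $w\mapsto a_1(w^\top x_t)$ have kinks on distinct hyperplanes and so are linearly independent. At later layers, $a_1$ of a nondegenerate Gaussian vector has a positive definite second moment matrix.

Hence $H$ has rank $n$ with probability tending to one. Let $H^+$ be its pseudoinverse.

Let $S$ be the first $\lfloor\epsilon^2m/4\rfloor$ rows of $W_L$, and let $\Xi$ be an $|S|\times n$ matrix of independent random signs. Set $U$ to zero outside $S$, and put

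$$U_S=-W_{L,S}HH^++\theta\,\Xi H^+,\qquad\theta>0.$$

The projection $HH^+$ is independent of $W_L$. So the first term has the norm of an $|S|\times n$ Gaussian matrix, which is $(\epsilon/2+o(1))\sqrt m$ in probability. For small $\theta$, we get $\|U\|\le\epsilon\sqrt m$. The usual Gaussian norm bounds then give $4$-admissibility.

Since $(W_{L,S}+U_S)H=\theta\,\Xi$, the gates of neuron $i\in S$ on the data form the vector $G_i=(\mathbf 1+\Xi_{i\cdot})/2$. The block $\delta_L/\sqrt m$ in (2) gives

$$\mathbf K_n\succeq\frac1m\sum_{i\in S}v_i^2\,G_iG_i^\top\longrightarrow\frac{\epsilon^2}{16}(\mathbf I+\mathbf 1\mathbf 1^\top)$$

in probability. Thus $\mathbf K_n\succeq\epsilon^2\mathbf I/20$ with probability tending to one. □

## F Proof of Theorem 3

### F.1 Roughness along Great Circles

Let $\zeta:\mathbb R/\mathbb Z\to\mathbb S^{d-1}$ be a uniformly random great circle, parametrized at constant speed. For a scalar function $f$, let $S_j$ be the step function giving the slope of the chord of $f\circ\zeta$ on each dyadic interval of length $2^{-j}$. Note that $S_0=0$. Let $N_j(f)$ be the Euclidean norm of the vector of jumps of $S_j$.

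**Lemma 5.** *For $j\ge1$, $N_j(a_1(f))\le4\sum_{i=1}^jN_i(f)$.*

*Proof.* Define the seminorm

$$V(S)=\sup\Big(\sum_a|S(t_{a+1})-S(t_a)|^2\Big)^{1/2},$$

where the supremum is over cyclically ordered finite sequences. For a step function, $V^2$ is at most four times the sum of the squared values over its intervals.

On the two halves of an interval of level $i-1$, the function $S_i-S_{i-1}$ equals plus and minus half the jump of $S_i$ at the midpoint. Therefore $V(S_i-S_{i-1})\le\sqrt2N_i(f)$, and $V(S_j)\le\sqrt2\sum_{i\le j}N_i(f)$.

Call an interval of level $j$ *mixed* if $f$ is positive at exactly one of its endpoints. The slopes of the mixed intervals alternate in sign around the circle. So the sum of their squares is at most $V(S_j)^2/2\le(\sum_{i\le j}N_i(f))^2$.

Applying $a_1$ increases no slope in absolute value. At a grid point adjacent to no mixed interval, the jump is either unchanged or becomes zero. At any other grid point, the new jump is at most the old jump plus twice the slope of an adjacent mixed interval, in absolute value. Each interval has two endpoints, so

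$$N_j(a_1(f))\le N_j(f)+2\sqrt2\sum_{i\le j}N_i(f).\qquad\square$$

For vector-valued $F$, let $\eta_j(F)$ be the root mean square of $N_j$ over the coordinates and over $\zeta$. By rotational invariance,

$$\eta_j(F)^2=8^j\,\mathbb E\,\|F(\zeta(2^{-j}))-2F(\zeta(0))+F(\zeta(-2^{-j}))\|^2 .$$

Thus $\eta_j(z_1)\le C2^{-j/2}$ and $\eta_j(z_{l+1})\le R\,\eta_j(h_l)$. Lemma 5 and Minkowski's inequality give $\eta_j(h_l)\le4\sum_{i\le j}\eta_i(z_l)$. By induction,

$$\eta_j(h_L)\le Cj^{L-1}.$$

### F.2 Upper Bounds

Let $\Delta_j$ project onto the spherical harmonics of degrees $2^{j-2}<q\le2^{j-1}$, and put $\theta=2\pi2^{-j}$. Conditioning the second difference above on $\zeta(0)$ multiplies the degree $q$ component by $2(G_q(\cos\theta)-1)$. Here $G_q$ is the Gegenbauer polynomial normalized by $G_q(1)=1$.

Classically, $G_q(\cos\theta)=\sum_{i=0}^qc_i\cos i\theta$ with $c_i\ge0$, $\sum c_i=1$ and $\sum c_ii^2=q(q+D-1)/D$. As $\pi/2<q\theta\le\pi$, we get $1-G_q(\cos\theta)\ge1/(2D)$. Jensen's inequality now gives

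$$\|\Delta_jh_L\|_{L^2}^2\le C8^{-j}j^{2L-2}.\tag{5}$$

For uniform data, truncate $h_L$ at degree $2^{j-1}$. By (5),

$$\mathbb E\sum_{i>C2^{jD}}\mu_i\le Cn\,8^{-j}j^{2L-2}.\tag{6}$$

Only $j=O(\log n)$ is relevant. Lemma 1, with $\nu=3/2$ and $A=C\log^{2L-2}n$, gives the upper bound.

For $D\le2$ we prove (6) for arbitrary data. Let $\mathcal H$ be the Sobolev space with squared norm $\sum_q(1+q)^{5/2}\|f_q\|^2$, where $f_q$ is the degree $q$ component. It embeds in the continuous functions. By (5), the remainder $\sum_{i>j}\Delta_ih_L$ has mean squared $\mathcal H$-norm at most $C2^{-j/2}j^{2L-2}$ over its coordinates.

Consider the evaluation map $\mathcal H\to\mathbb R^n$. By the addition theorem, its restriction to degrees above $2^j$ has squared Hilbert–Schmidt norm at most

$$Cn\sum_{q>2^j}q^{D-1-5/2}\le Cn\,2^{j(D-5/2)}.$$

Remove the $2^{jD}$ largest singular values of this restriction. It follows that the evaluation map is within squared operator distance $Cn2^{-5j/2}$ of a map of rank $O(2^{jD})$. Apply that map to every coordinate of the remainder, and keep the low-degree part exactly. The total squared error is at most $Cn2^{-5j/2}2^{-j/2}j^{2L-2}$, which proves (6).

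### F.3 A Chain of Singularities

For $j\ge0$, let $\psi_j$ be the even, $1$-periodic function with

$$\psi_j(t)=\int_0^t\log^j\frac1{2y}\,dy\qquad(0\le t\le\tfrac12).$$

Put $\phi_j(t)=\operatorname{sign}(\sin\pi t)\,\psi_j(t)$, so that $|\phi_j|=\psi_j$. Their Fourier series have the form

$$\psi_j(t)=\text{const}-\sum_{q\ge1}\alpha_{j,q}\cos2\pi qt,\qquad \phi_j(2t)=\sum_{q\text{ odd}}\beta_{j,q}\sin2\pi qt .$$

**Lemma 6.** *For odd $q$, we have $\alpha_{j,q}\ge c_jq^{-2}\log^j(2q)$. If $j\ge1$, we also have $|\beta_{j,q}|\le C_jq^{-2}\log^{j-1}(2q)$.*

*Proof.* Direct computation gives $\alpha_{0,q}=2/(\pi q)^2$. For $j\ge1$, let $\rho(t)=j\,t^{-1}\log^{j-1}(1/(2t))$ on $(0,\frac12)$, extended by zero. This function is nonincreasing. Two integrations by parts give

$$\alpha_{j,q}=\frac1{\pi^2q^2}\int_0^\infty(1-\cos2\pi qt)\rho(t)\,dt,\qquad \beta_{j,q}=\frac4{\pi^2q^2}\int_0^\infty\sin(\pi qt)\rho(t)\,dt .$$

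Starting at $t=1/(4q)$, the cosine is alternately nonpositive and nonnegative on intervals of equal length. By monotonicity, the first integral is at least $\frac12\int_{1/(4q)}^\infty\rho=\frac12\log^j(2q)$.

The second integral is an alternating series over half-waves. It lies between zero and $\int_0^{1/q}\pi qt\,\rho(t)\,dt\le C_j\log^{j-1}(2q)$. □

We first build a network with a continuum of neurons. Index the neurons of each layer by $(w,b,i)$, uniformly distributed on the product of the unit ball of $\mathbb R^d$, the interval $[0,1)$ and the set $\{1,\dots,6\}$. Define

$$F_l(x)(w,b)=\psi_{l-1}\big(2^{l-1}(w^\top x-b)\big).$$

We arrange that $F_l$ is a bounded linear image of $h_l$ in $L^2$.

On $[-2,1]$, the triangle wave $\psi_0$ is a linear combination of the six functions $a_1(t-t_i)$ with $t_i\in\{-2,-\frac32,\dots,\frac12\}$. So for $l=1$ we take $z_1=w^\top x-b-t_i$.

By Lemma 6, the ratios $\beta_{l,q}/\alpha_{l-1,q}$ are bounded over odd $q$. Hence a bounded real Fourier multiplier in $b$, independent of $x$, sends $F_l(x)$ to $\phi_l(2^l(w^\top x-b))$. Take

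$$z_{l+1}=(-1)^i\,\phi_l\big(2^l(w^\top x-b)\big).$$

This is a bounded linear image of $h_l$. Summing $a_1(z_{l+1})$ over $i$ gives $3F_{l+1}$, as required.

By homogeneity of ReLU, we may rescale each layer to have norm at most one. The resulting RF kernel dominates a positive multiple of $k_*(x,x')=\langle F_L(x),F_L(x')\rangle$.

To pass to finite width, partition the index space into $m$ sets of equal measure, with diameters tending to zero. Replace every preactivation by its conditional expectation on this partition. This gives a $1$-admissible network of width $m$, with $v=0$. Its features converge in $L^2$ for each $x$, since ReLU is Lipschitz and the conditional expectations converge strongly to the identity. By dominated convergence, $\mathbb E\mathcal I$ converges too. It therefore suffices to bound $\mathbb E\mathcal I$ from below for $k_*$.

### F.4 Lower Bound

Integrating over $b$ gives

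$$k_*(x,x')=\text{const}^2+\frac12\sum_{q\ge1}\alpha_{L-1,q}^2\,\mathbb E_w\cos\big(2^L\pi q\,w^\top(x-x')\big).$$

The sum is a stationary kernel on $\mathbb R^d$. Its $q$th term has spectral density $c\,\alpha_{L-1,q}^2q^{-d}$ on the ball of radius $2^L\pi q$. Summing over odd $q\ge\Lambda\ge2$, Lemma 6 shows that the total density is at least $c\Lambda^{-d-3}\log^{2L-2}\Lambda$ on the ball of radius $\Lambda$.

On a $\varrho$-separated set, the least eigenvalue of a stationary kernel matrix is at least $c_d\varrho^{-d}$ times the infimum of the spectral density on the ball of radius $C_d/\varrho$ (Wendland, 2005, Theorem 12.3). For $k_*$ and small $\varrho$, this lower bound is

$$\mu_*=c\,\varrho^3\log^{2L-2}(1/\varrho).$$

Choose $\varrho=(n\log^{2L-2}n)^{-1/(D+3)}$. Place $N\asymp\varrho^{-D}$ spherical caps at mutual distance at least $\varrho$, each of measure at least $c\varrho^D$. The quantity $n\varrho^D$ grows polynomially in $n$. By Chernoff's bound, with probability at least $1/2$, every cap contains at least $T\asymp n\varrho^D$ data points.

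On this event, form $T$ disjoint groups, each with one point from every cap. Let $\Sigma_a=\sum_xF_L(x)\otimes F_L(x)$, summed over group $a$. Each $\Sigma_a$ has $N$ eigenvalues at least $\mu_*$. Monotonicity and concavity of $\log\det$ give

$$2\mathcal I\ge\log\det\Big(\mathbf I+\lambda^{-2}\sum_a\Sigma_a\Big)\ge\frac1T\sum_a\log\det(\mathbf I+T\lambda^{-2}\Sigma_a)\ge N\log(1+T\mu_*/\lambda^2).$$

Our choice of $\varrho$ makes $T\mu_*\asymp1$. Hence

$$\mathbb E\mathcal I\ge c\,\varrho^{-D}=c\,(n\log^{2L-2}n)^{D/(D+3)}$$

for large $n$. The finitely many remaining values of $n\ge2$ are covered by decreasing $c$. Since $\gamma_k(n)\ge\mathbb E\mathcal I$, this proves both lower bounds. □
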